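\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Repeated Greedy for the Submodular Welfare Problem\\
under Bandit Feedback: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the \emph{Submodular Welfare Problem} with $M$ agents and $N$ items
when only a noisy total reward is observed. Pokhriyal, Jain and Aggarwal (2026)
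bound the $(1-1/e)$-regret of an explore-then-commit policy by
$\tilde{\mathcal O}(T^{2/3})$, using continuous greedy, Monte Carlo estimation
and pipage rounding. We give a short proof of their regret theorem that uses
none of these. The offline routine makes $2M$ greedy passes over the items with
step $p=1-\sqrt{1-1/M}$. It is feasible by the AM--GM inequality, and it
attains $1-1/e$ with no lower-order loss because $\log(1+p)\ge p-p^2/2$. The
resulting regret is at most $16M^{4/3}NT^{2/3}\log^{1/3}T$. The only other
outside result we use is Hoeffding's inequality.
\end{abstract}

\section{Introduction}

A combinatorial multi-armed bandit (CMAB) asks a learner to play one feasible
set per round. Under full-bandit feedback it then sees a single noisy number,
and nothing about how the members of the set contributed to it.

In the Submodular Welfare Problem (SWP), the feasible sets are the allocations
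of $N$ items to $M$ agents, and the mean reward is the sum of the agents'
monotone submodular valuations. The best factor attainable offline with
polynomially many value queries is $1-1/e$ \citep{vondrak,mirrokni}, so regret
is measured against that fraction of the optimum.

The main theorem of \citet{source} bounds the regret of explore-then-commit by
\begin{equation}\label{eq:target}
\mathcal O\bigl(\delta^{2/3}\eta^{1/3}C^{2/3}T^{2/3}\log^{1/3}T\bigr).
\end{equation}
Here $\delta$ is the noise sensitivity of an offline routine, $\eta$ is its
number of queries, and $C\in\{1,M\}$. For SWP at the factor $1-1/e$ they take
$\delta=4MN+2M$ and $\eta=(MN)^8$. The difficulty is in the offline routine. It
must reach $1-1/e$ itself with a number of queries independent of $T$, since
any fixed loss in the factor adds a term linear in $T$ to the bound.

\emph{Our proof is shorter for three reasons.}
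(i) A random allocation can be played just as a fixed one can, so fractional
solutions are queried and returned directly. There is no separate analysis of
sampling or of rounding.
(ii) One coordinate changes at a time, so the gain of a step is given by an
identity with no second-order term.
(iii) One choice of step size gives both feasibility and the factor $1-1/e$, so
there is no discretization error to remove.
The contributions are as follows.
\begin{itemize}
\item We give a deterministic greedy routine with factor $1-1/e$, $\delta=4MN$
and $\eta=2M^2N$ (Theorem~\ref{thm:greedy}).
\item We prove \eqref{eq:target} for every resilient routine, with explicit
constants. For SWP the factor $(MN)^{10/3}$ in \eqref{eq:target} drops to
$M^{4/3}N$ (Theorem~\ref{thm:main}).
\item The model of \citet{source} allows per-agent quotas, but their
$(1-1/e)$ analysis covers only the case without them. Appendix~\ref{app:quota}
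extends the guarantee to arbitrary quotas by a separate argument.
\end{itemize}

\section{Related Work}

\begin{table}[t]
\centering\small
\caption{Routes to $T^{2/3}$ regret at the factor $1-1/e$, specialized to SWP
without quotas. Constants are omitted. The first and third results also allow
adversarial rewards.}
\label{tab:summary}
\begin{tabular}{@{}l p{6.1cm} l@{}}
\toprule
Work & Tools in the proof & Regret\\
\midrule
\citet{wan23} & auxiliary function, self-concordant barrier, gradient estimator
& $(MN)^{5/3}T^{2/3}\log T$\\
\citet{source} & continuous greedy, Monte Carlo, pipage rounding, Hoeffding
& $(MN)^{10/3}(CT)^{2/3}\log^{1/3}T$\\
\citet{quinn} & exchange process, linearization, importance weighting, mirror
descent & $M^{1/3}NT^{2/3}$\\
This paper & greedy passes, AM--GM, Hoeffding & $M^{4/3}NT^{2/3}\log^{1/3}T$\\
\bottomrule
\end{tabular}
\end{table}

Three lines of work bear on the proof: offline algorithms for SWP,
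offline-to-online reductions, and adversarial submodular bandits.
Table~\ref{tab:summary} compares the routes to the regret bound.

\subsection{Submodular Welfare Problem}
One greedy pass over the items gives the factor $1/2$ \citep{fnw}.
\citet{vondrak} reached $1-1/e$ by continuous greedy, and observed that in SWP
the items can be rounded independently. Non-oblivious local search
\citep{filmus} and a Poisson exchange process \citep{ganz} are alternatives. In
their basic forms, the last three methods lose a lower-order term in the
factor. Removing it has taken an additional argument \citep{ccpv,filmus}.

Our routine combines two known ideas. Repeated greedy passes over a randomized
assignment are the \textsc{TabularGreedy} method of \citet{streeter}, whose
guarantee tends to $1-1/e$ as the number of passes grows. The update
$y\gets y+p(1-y)$ comes from the measured continuous greedy of \citet{fns}, as
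does the observation that in SWP this update leaves room to run past time one.
Our addition is the calibration \eqref{eq:p}, under which that room pays for the
entire discretization error of just $2M$ passes.

\subsection{Offline-to-Online CMAB Framework}
The reduction from a noise-tolerant offline algorithm to explore-then-commit is
due to \citet{nie}. Section~\ref{sec:regret} reproves it, allowing random
allocations as queries. If the offline routine needs more queries as its factor
approaches the target, the exponent of $T$ in the reduction worsens
\citep{fourati}. For example, \citet{aggarwal} obtains $T^{4/5}$ from a Poisson
process.

\subsection{Adversarial Submodular Bandits}
\citet{wan23} obtain $\tilde{\mathcal O}(T^{2/3})$ regret for partition
matroids. Like \citet{streeter}, they sample a continuous extension by playing
random feasible sets, and we borrow this device. \citet{wan26} treat general
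matroids with exact observations, and \citet{quinn} allow noisy ones. These
results cover more general rewards and constraints, and the last two bounds are
sharper than ours. Their proofs linearize the objective, estimate the linear
term from one play, and then apply a regret bound for online linear
optimization. Our proof needs none of these three steps.

\section{Problem Statement}

\paragraph{Model.}
Let $P=\{1,\dots,M\}$ be the agents and $Q=\{1,\dots,N\}$ the items. Agent $i$
has a monotone submodular valuation $w_i$ on $2^Q$ with $w_i(\emptyset)=0$. An
allocation $S\subseteq P\times Q$ gives agent $i$ the bundle
$s_i=\{j:(i,j)\in S\}$. The feasible family $\D$ consists of the allocations
with pairwise disjoint bundles. If quotas $b_i$ are imposed, we also require
$|s_i|\le b_i$. The welfare $f(S)=\sum_i w_i(s_i)$ lies in $[0,1]$ on $\D$. We
write $s+j$ for $s\cup\{j\}$, $s-j$ for $s\setminus\{j\}$, and
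$g(j\mid s)=g(s+j)-g(s)$ for a set function $g$. Logarithms are natural.

\paragraph{Offline Benchmark.}
Let $\OPT$ maximize $f$ over $\D$, and call its bundles $o_1,\dots,o_M$. By
monotonicity and submodularity, $w_i(j\mid R)$ is nonincreasing in $R$, and
\begin{equation}\label{eq:sub}
\sum_{j\in o_i}w_i(j\mid R)\ \ge\ w_i(R\cup o_i)-w_i(R)\ \ge\ w_i(o_i)-w_i(R)
\qquad(R\subseteq Q).
\end{equation}

\paragraph{Online Learning Protocol.}
In round $t\le T$ the learner plays some $A_t\in\D$. It observes only a reward
$r_t\in[0,1]$, drawn independently from a distribution that depends only on
$A_t$ and has mean $f(A_t)$.

\paragraph{Regret.}
For $\alpha\in(0,1]$, the expected $\alpha$-regret is
$\E[\mathcal R(T)]=\alpha Tf(\OPT)-\E\sum_{t=1}^T r_t$. It never exceeds $T$.

\section{Resilience Guarantee for Repeated Greedy}\label{sec:offline}

\subsection{Offline Resilient Approximation}

A \emph{lottery} $L$ is a probability distribution on $\D$. Its value is
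$f(L)=\E_{S\sim L}f(S)$. To \emph{play} $L$, draw a fresh $S\sim L$ and play
$S$. Repeated plays of $L$ give i.i.d.\ rewards in $[0,1]$ with mean $f(L)$.

\begin{definition}[$(\alpha,\delta,\eta)$-resilience]\label{def:res}
Let $\Alg$ be a possibly randomized algorithm whose queries and output lie in a
finite family $\mathcal L$ of lotteries. It is
\emph{$(\alpha,\delta,\eta)$-resilient} if, for every $\epsilon>0$ and every
oracle $\hat f$ with $|\hat f-f|<\epsilon$ on $\mathcal L$, it makes at most
$\eta$ queries and its output $L^*$ satisfies
\[
\E f(L^*)\ \ge\ \alpha f(\OPT)-\delta\epsilon .
\]
\end{definition}

\begin{remark}
An allocation is a lottery with one outcome. The definition therefore includes
the routines to which the reduction of \citet{source} applies.
\end{remark}

\subsection{Repeated Greedy under Noisy Oracle Access}

In this subsection there are no quotas. For $y\in[0,1]^{P\times Q}$, let
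$R_i(y)$ contain each item $j$ independently with probability $y_{ij}$, and put
\[
F(y)=\sum_{i}\E\,w_i(R_i(y)).
\]
Call $y$ \emph{feasible} if $\sum_i y_{ij}\le1$ for every $j$. A feasible $y$
defines a lottery $L_y$: independently for each $j$, give item $j$ to agent $i$
with probability $y_{ij}$, and to nobody with the remaining probability. The
bundle of agent $i$ is then distributed as $R_i(y)$, so $f(L_y)=F(y)$.

Let $p=1-\sqrt{1-1/M}$, so that
\begin{equation}\label{eq:p}
(1-p)^2=1-\frac1M,
\qquad\text{or equivalently}\qquad
p-\frac{p^2}{2}=\frac1{2M}.
\end{equation}
Write $y^{ij}$ for $y$ with the single entry $y_{ij}$ raised to
$y_{ij}+p(1-y_{ij})$.

\begin{algorithm}[H]
\caption{\textsc{Repeated Greedy}}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE $y\gets0$
\FOR{pass $k=1,\dots,2M$}
  \FOR{item $j=1,\dots,N$}
    \STATE Choose an agent $i$ maximizing $\hat f(L_{y^{ij}})$, and set
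    $y\gets y^{ij}$
  \ENDFOR
\ENDFOR
\STATE Return $L_y$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textsc{Repeated Greedy} resilience]\label{thm:greedy}
Algorithm~\ref{alg:greedy} is $(1-1/e,\ 4MN,\ 2M^2N)$-resilient.
\end{theorem}

We first check that its queries are well defined, and then analyze one pass.

\begin{lemma}[Feasibility]\label{lem:feasible}
Every matrix that Algorithm~\ref{alg:greedy} queries or returns is feasible.
\end{lemma}

\begin{proof}
Column $j$ of such a matrix $y$ arises from $0$ by at most $2M$ updates. Each
update multiplies $\prod_i(1-y_{ij})$ by $1-p$. By AM--GM and \eqref{eq:p},
\[
1-\frac1M\sum_i y_{ij}\ \ge\ \prod_i(1-y_{ij})^{1/M}\ \ge\ (1-p)^2\ =\
1-\frac1M . \qedhere
\]
\end{proof}

\begin{lemma}[Progress in one pass]\label{lem:pass}
Let $|\hat f-f|<\epsilon$. If a pass starts at $x$ and ends at $z$, then
\[
F(z)-F(x)\ \ge\ p\,\bigl(f(\OPT)-F(z)\bigr)-2N\epsilon .
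\]
\end{lemma}

\begin{proof}
Adding $j$ to $R_i(y)$ with independent probability $p$ gives a set distributed
as $R_i(y^{ij})$. Hence
\begin{equation}\label{eq:gain}
F(y^{ij})-F(y)=p\,\E\,w_i(j\mid R_i(y)).
\end{equation}
By monotonicity we may assume that $\OPT$ assigns every item. Let $j\in o_i$,
and let $y$ be the current matrix when the pass reaches $j$. The algorithm
compares its choice with $y^{ij}$, so this step increases $F$ by at least
\[
p\,\E\,w_i(j\mid R_i(y))-2\epsilon\ \ge\ p\,\E\,w_i(j\mid R_i(z))-2\epsilon .
\]
The inequality holds because $y\le z$, so we can couple
$R_i(y)\subseteq R_i(z)$. Now sum over the $N$ items and apply \eqref{eq:sub}
to each agent with $R=R_i(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
There are $2MN$ steps with $M$ queries each. Let $G_k$ be the value of
$f(\OPT)-F(y)$ after $k$ passes, so $G_0=f(\OPT)$. Lemma~\ref{lem:pass} says
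that $(1+p)G_k\le G_{k-1}+2N\epsilon$. Therefore
\[
G_{2M}\ \le\ (1+p)^{-2M}f(\OPT)+4MN\epsilon .
\]
By \eqref{eq:p}, $\log(1+p)\ge p-p^2/2=1/(2M)$, so $(1+p)^{-2M}\le1/e$.
\end{proof}

\section{Algorithmic Framework}

Algorithm~\ref{alg:etc} is the explore-then-commit policy of \citet{nie} and
\citet{source}, with lotteries as its arms. Every round plays an allocation in
$\D$, and only total rewards are used. Play stops after round $T$, whichever
phase is running.

\begin{algorithm}[H]
\caption{\textsc{Explore-then-Commit}}\label{alg:etc}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, integer $m\ge1$, an $(\alpha,\delta,\eta)$-resilient
algorithm $\Alg$
\STATE \textbf{Exploration:} Run $\Alg$. When it first queries a lottery $L$,
play $L$ for $m$ rounds and answer with the average reward $\bar f(L)$. Reuse
this answer if $L$ is queried again.
\STATE \textbf{Exploitation:} Play the output of $\Alg$ in all remaining rounds.
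\end{algorithmic}
\end{algorithm}

\section{From Offline Resilience to Stochastic Regret}\label{sec:regret}

The reduction in this section holds with or without quotas.

\subsection{Clean Event and Regret Decomposition}

We use the inequality of \citet{hoeffding}: the average of $m$ i.i.d.\ variables
in $[0,1]$ differs from its mean by at least $\epsilon$ with probability at
most $2e^{-2m\epsilon^2}$.

\begin{lemma}[Regret decomposition]\label{lem:etc}
For $T\ge2$ and $\epsilon=\sqrt{\log T/(2m)}$, Algorithm~\ref{alg:etc} satisfies
\[
\E[\mathcal R(T)]\ \le\ \eta m+T\delta\epsilon+2\eta .
\]
\end{lemma}

\begin{proof}
Assume $\eta m<T$, as otherwise the claim is trivial. Draw the averages
$\bar f(L)$, $L\in\mathcal L$, in advance, independently of each other and of
the coins of $\Alg$. Call $L$ \emph{bad} if $|\bar f(L)-f(L)|\ge\epsilon$. This
has probability at most $2/T$.

Let $\hat f$ equal $f$ on bad lotteries and $\bar f$ elsewhere, and consider the
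run of $\Alg$ on $\hat f$. By resilience, it makes at most $\eta$ queries and its
output satisfies $\E f(L^*)\ge\alpha f(\OPT)-\delta\epsilon$. Each new query is
chosen before its own average is examined. So the \emph{clean event}
$\mathcal E$, that no query is bad, has probability at least $1-2\eta/T$.

On $\mathcal E$ this run is the actual one, so Algorithm~\ref{alg:etc} plays
$L^*$ in each of the last $T-\eta m$ rounds. Since rewards lie in $[0,1]$,
\[
\E\sum_{t=1}^T r_t\ \ge\ (T-\eta m)\,\E[\mathbf 1_{\mathcal E}f(L^*)]
\ \ge\ (T-\eta m)\Bigl(\alpha f(\OPT)-\delta\epsilon-\frac{2\eta}T\Bigr).
\]
Subtract this from $\alpha Tf(\OPT)$ and use $\alpha f(\OPT)\le1$.
\end{proof}

\subsection{Final Regret Bound for SWP}

\begin{theorem}[Regret for SWP]\label{thm:main}
Let $T\ge3$ and $C\ge1$, and let $\Alg$ be $(\alpha,\delta,\eta)$-resilient with
$\delta,\eta>0$. Put
\[
B=\delta^{2/3}\eta^{1/3}C^{2/3}T^{2/3}\log^{1/3}T,
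\qquad m=\lceil B/(2\eta)\rceil .
\]
The expected $\alpha$-regret of Algorithm~\ref{alg:etc} is at most
$\frac32B+3\eta$, and at most $5B$ if $\delta\ge1$. In particular, for SWP
without quotas, \textsc{Repeated Greedy} with $C=1$ gives
\[
\Bigl(1-\frac1e\Bigr)Tf(\OPT)-\E\sum_{t=1}^T r_t\ \le\
16\,M^{4/3}N\,T^{2/3}\log^{1/3}T .
\]
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:etc} we have $\eta m\le B/2+\eta$ and
$T\delta\epsilon\le T\delta\sqrt{\eta\log T/B}=B/C\le B$. This gives the first
bound. If $\delta\ge1$, then $B\ge\min\{\eta,T\}$. So either the first bound or
the trivial bound $T$ is at most $5B$. Finally, Theorem~\ref{thm:greedy} gives
$\delta^2\eta=32M^4N^3$, and $5\cdot32^{1/3}<16$.
\end{proof}

\begin{remark}
Our $m$ is the exploration length $\lceil m^\star\rceil$ of \citet{source}, so
Theorem~\ref{thm:main} contains their general statement. It also gives their
parameters for SWP. Indeed, resilience is preserved when $\delta$ and $\eta$
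increase, and $4MN\le4MN+2M$, while $2M^2N\le(MN)^8$ apart from the trivial case
$M=N=1$.
\end{remark}

\section{Conclusion}

The $\tilde{\mathcal O}(T^{2/3})$ bound for submodular welfare follows from
$2M$ greedy passes and one application of Hoeffding's inequality. The first form
of \eqref{eq:p} makes the passes feasible, and the second gives the factor
$1-1/e$. The appendices contain two supplements that the proof above does not
use: per-agent quotas, and an offline version for ordinary value oracles. We do
not know whether greedy passes alone can handle quotas.

\appendix

\section{Resilience under Per-Agent Quotas}\label{app:quota}

With quotas, $\D$ need not be a matroid and $L_y$ can leave $\D$, so we use
local search. The potential, Lemma~\ref{lem:weights} and the guessing of one
element follow \citet{filmus}, with the potential in the integral form of
\citet{zhang}. \citet{wan26} keep queries feasible by leaving one element out,
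and we do the same. Moves along alternating paths and cycles are standard; see
\citet{ageev}.

\begin{theorem}\label{thm:quota}
For arbitrary quotas there is a polynomial-time
$(1-1/e,\ 4N+2,\ 9M^2N^6)$-resilient algorithm. By Theorem~\ref{thm:main}, it
gives $(1-1/e)$-regret $\mathcal O(M^{2/3}N^{8/3}T^{2/3}\log^{1/3}T)$. This is
within \eqref{eq:target} for $\delta=4MN+2M$ and $\eta=(MN)^8$.
\end{theorem}

Discard agents with $b_i=0$, and let $\alpha=1-1/e$. For a bundle $s$, let
$s[t]$ keep each item of $s$ independently with probability $t$. Define
\[
\Phi_i(s)=\int_0^1\frac{e^{t-1}}{t}\,\E\,w_i(s[t])\,dt,
\qquad \Phi(S)=\sum_i\Phi_i(s_i).
\]
Since $\E\,w_i(s[t])\le t\sum_{j\in s}w_i(\{j\})$, we have
$0\le\Phi\le Nf(\OPT)$ on $\D$. For $j\notin s$,
\begin{equation}\label{eq:phi}
\Phi_i(j\mid s)=\int_0^1e^{t-1}\,\E\,w_i(j\mid s[t])\,dt ,
\end{equation}
which is nonincreasing in $s$. If $|s|<b_i$, two queries estimate
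\eqref{eq:phi} within $2\epsilon$. Indeed, it equals $\alpha(f(L')-f(L))$, where
$L'$ and $L$ draw $t$ with density $e^{t-1}/\alpha$, give agent $i$ the bundle
$s[t]+j$ or $s[t]$ respectively, and give the other agents nothing.

Given $S\in\D$, define the weights
\[
c(i,j)=\min\bigl\{\Phi_i(j\mid s):\ s\subseteq s_i-j,\ \
|s_i\setminus s|\le1,\ \ |s|<b_i\bigr\},
\]
and extend $c$ additively to allocations. Each minimum ranges over at least one
and at most $N$ sets. Also $c(i,j)\ge\Phi_i(j\mid s_i-j)$, with equality when
$j\in s_i$.

\begin{lemma}\label{lem:weights}
$c(\OPT)-c(S)\ge\alpha f(\OPT)-f(S)$.
\end{lemma}

\begin{proof}
Let $\varphi(t)=\sum_i\E\,w_i(s_i[t])$. By multilinearity,
$\varphi'(t)=\sum_{(i,j)\in S}\E\,w_i(j\mid(s_i-j)[t])$. So \eqref{eq:phi} and
\eqref{eq:sub} give
\[
c(S)=\int_0^1e^{t-1}\varphi'(t)\,dt,
\qquad
c(\OPT)\ge\int_0^1e^{t-1}\bigl(f(\OPT)-\varphi(t)\bigr)\,dt .
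\]
Subtract, using
$\int_0^1e^{t-1}(\varphi+\varphi')\,dt=\varphi(1)-\varphi(0)/e=f(S)$.
\end{proof}

\begin{lemma}\label{lem:step}
Given $S\in\D$, at most $2MN^2$ queries suffice to find a random $S'\in\D$ with
\[
\E\,\Phi(S')-\Phi(S)\ \ge\ \frac1N\bigl(\alpha f(\OPT)-f(S)-4N\epsilon\bigr).
\]
\end{lemma}

\begin{proof}
Estimate every weight within $2\epsilon$. Let $U\in\D$ maximize the estimated
weight, which is a bipartite matching problem. Then
$c(U)\ge c(\OPT)-4N\epsilon$.

Direct the pairs of $S\setminus U$ from agent to item, and those of
$U\setminus S$ from item to agent. Remove simple directed cycles while any
exist, and then remove maximal directed paths. This partitions the arcs into
\emph{pieces}. Each path starts at a vertex whose original out-degree exceeds
its in-degree, and ends at a vertex where the reverse holds. An item has in- and
out-degree at most one, so it lies on at most one piece. Hence there are at most
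$N$ pieces. Pad the list to length $N$ with empty pieces, choose a piece $H$
uniformly, and let $S'=S\triangle H$.

A vertex can have larger degree in $S'$ than in $S$ in only two cases. It may be
an item that starts a path, and then it is unassigned in $S$. Or it may be an
agent that ends a path, and then it has fewer items in $S$ than in $U$. Thus
$S'\in\D$.

Each agent $i$ gains at most one item $j$ and loses at most one item $a$. If it
does both, $\Phi_i$ changes by
$\Phi_i(j\mid s_i-a)-\Phi_i(a\mid s_i-a)\ge c(i,j)-c(i,a)$. If it only gains,
then $|s_i|<b_i$ and the change is $\Phi_i(j\mid s_i)\ge c(i,j)$. If it only
loses, the change is $-c(i,a)$. Averaging over the pieces gives
$\E\,\Phi(S')-\Phi(S)\ge(c(U)-c(S))/N$. Now apply Lemma~\ref{lem:weights}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quota}]
Start from $S^0=\emptyset$ and apply Lemma~\ref{lem:step} $K=3N^3$ times,
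obtaining $S^1,\dots,S^K$. The total increase of $\Phi$ is at most $Nf(\OPT)$,
so
\begin{equation}\label{eq:ls}
\E\max_{k<K}f(S^k)\ \ge\ \frac1K\sum_{k<K}\E f(S^k)\ \ge\
\Bigl(\alpha-\frac1{3N}\Bigr)f(\OPT)-4N\epsilon .
\end{equation}
Run this search once for each pair $(i,j)$, on the instance where $j$ has
already been given to $i$. That is, delete $j$, lower $b_i$ by one, and replace
$w_i$ by $w_i(\cdot+j)-w_i(\{j\})$. Keep $N$ as an upper bound on the number of
items. Answer the queries by adding $(i,j)$ to every outcome of the lottery. The
constant $w_i(\{j\})$ cancels, because the search uses only differences. Among
all the allocations $S^k+(i,j)$ with $k<K$, return one that maximizes $\hat f$.
This choice loses at most $2\epsilon$. The total number of queries is at most
$MN\cdot K(2MN^2+1)\le9M^2N^6$.

We may assume $f(\OPT)>0$. By submodularity, some $(i,j)\in\OPT$ has
$v=w_i(\{j\})\ge f(\OPT)/N$. Its residual instance has optimum $f(\OPT)-v$. By
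\eqref{eq:ls}, the expected value of the output is at least
\[
v+\Bigl(\alpha-\frac1{3N}\Bigr)\bigl(f(\OPT)-v\bigr)-(4N+2)\epsilon
\ \ge\ \alpha f(\OPT)+\frac ve-\frac{f(\OPT)}{3N}-(4N+2)\epsilon .
\]
Since $e<3$, this is at least $\alpha f(\OPT)-(4N+2)\epsilon$.
\end{proof}

\section{Resilience with Ordinary Value Queries}\label{app:sets}

The offline guarantee of \citet{source} is stated for an oracle on single
allocations. The regret bound does not need this form, but \textsc{Repeated
Greedy} provides it too.

\begin{proposition}
Without quotas, there is a $(1-1/e,\ 4N,\ \mathcal O(M^7N^3))$-resilient
algorithm whose queries and output are single allocations.
\end{proposition}

\begin{proof}
In Algorithm~\ref{alg:greedy}, choose $i$ to maximize the average of
$\hat f(\{i\}\times(R+j))-\hat f(\{i\}\times R)$ over $Z$ fresh samples $R$ of
$R_i(y)$. At the end, return a sample from $L_y$.

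Each average is within $2\epsilon$ of the corresponding average of
$w_i(j\mid R)\in[0,f(\OPT)]$, which has variance at most $f(\OPT)^2/(4Z)$.
Bounding a maximum by the Euclidean norm, the largest of the $M$ absolute
sampling errors has expectation at most $\frac12f(\OPT)\sqrt{M/Z}$. By
\eqref{eq:gain}, the loss $2\epsilon$ per step in Lemma~\ref{lem:pass} becomes
an expected loss of at most $p\gamma$, where
$\gamma=4\epsilon+f(\OPT)\sqrt{M/Z}$. Hence
$(1+p)\E G_k\le\E G_{k-1}+Np\gamma$, and
\[
\E G_{2M}\ \le\ (1+p)^{-2M}f(\OPT)+N\gamma .
\]
Since $1/(2M)\le p\le1$ and $\log(1+p)\ge p-p^2/2+p^3/12$,
\[
(1+p)^{-2M}\ \le\ e^{-1-1/(48M^2)}\ \le\ \frac1e-\frac1{134M^2}.
\]
Taking $Z=134^2M^5N^2$ gives $\E G_{2M}\le f(\OPT)/e+4N\epsilon$, with
$4M^2NZ$ queries.
\end{proof}

\end{document}
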